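# Sharp Approximation Limits for Implicit Variational Inference near the Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process implicit variational inference (GP-IVI) approximates a posterior by a transformed uniform variable plus Gaussian noise of bandwidth $\sigma$. Plummer, Zhou, Bhattacharya, Dunson and Pati gave an $O_p(1)$ bound on its Kullback–Leibler error. We find the smallest error that any transformation can achieve when $\sigma$ is close to the smallest posterior standard deviation. We work in fixed dimension with regular, locally analytic posteriors whose direction of largest curvature is unique and has skewness coefficient $\gamma>0$. Let $v$ be the fraction by which $\sigma^2$ falls short of the Laplace variance in that direction. When $v$ is of order $n^{-1/3}$, the optimal error passes through the orders $n^{-2/3},n^{-4/3},n^{-2},\dots$. We identify every transition point and the exact constant between consecutive transitions. When $n^{-1/3}\ll v\ll1$, the logarithm of the optimal error is asymptotic to $-\frac{\pi^2}{48\gamma^2}nv^3\log(1/v)$.

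## 1 Introduction

A transformation-based variational family describes a parameter $\theta\in\mathbb R^d$ through a sampling scheme. The GP-IVI family of Plummer et al. (2020) uses

$$\theta=\mu(\eta)+\sigma Z,\qquad \eta\sim U(0,1),\quad Z\sim N(0,I_d),\tag{1.1}$$

with a continuous transfer function $\mu$. The bandwidth $\sigma$ controls how implicit the family is. The entropy of (1.1) is the explicit term $\frac d2\log(2\pi e\sigma^2)$ plus the mutual information between $\eta$ and $\theta$, which methods such as that of Yin and Zhou (2018) must approximate. For a given entropy, a larger bandwidth leaves less to approximate.

How much accuracy does a large bandwidth cost? Theorem 4.1 of Plummer et al. (2020) bounds the Kullback–Leibler (KL) divergence to the posterior by $O_p(1)$, using Gaussian quantile functions for $\mu$ and $\sigma=O(n^{-1/2})$. They describe this order as optimal, on the basis of an example in which the approximation is centered at the true parameter. This leaves open what an optimized transfer function can achieve at the same bandwidth.

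Sharper results are known for other families. Gaussian variational inference has total variation error $O(n^{-1/2})$ in fixed dimension (Katsevich and Rigollet, 2024), and skew corrections reach $n^{-1}$ up to logarithms (Durante et al., 2024). Plummer (2025) gives universality results and structural obstructions for semi-implicit families. Huix et al. (2024) and Ma et al. (2024) bound the error of finite mixtures with a fixed bandwidth, assuming that the target is itself a Gaussian mixture with that bandwidth. We measure how far a posterior is from satisfying this assumption.

Several of our tools are classical. Lindsay (1989) studied Hankel determinants of deconvolved moments as functions of the kernel variance. Gauss quadrature and Hermite expansions are standard for Gaussian mixtures (Wu and Verdú, 2010; Wu and Yang, 2020). For polynomials of growing degree we use weighted potential theory (Saff and Totik, 1997).

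*A summary of our contributions.* For locally analytic posteriors that are skewed in a unique direction of largest curvature (Assumptions R1–R3), we prove matching upper and lower bounds near a critical bandwidth. A fixed proportion above it, the optimal error tends to a positive constant. A fixed proportion below it, the error is exponentially small in $n$. The change takes place through infinitely many transitions, followed by a regime governed by the constant $\pi^2/48$. The lower bounds hold for every mixing distribution, so they also apply to deep transformations and to latent variables of any dimension.

In §2 we state the assumptions and the underlying moment problem. The main results, with proof sketches, are in §3. The appendices contain full proofs.

### 1.1 Notation

We write $D(q\|p)=\int q\log(q/p)$. The standard normal density is $\phi$, the $N(0,\sigma^2I_d)$ density is $\phi_\sigma$, and $Z,Z'$ are independent standard normal vectors. The monic Hermite polynomials are $\mathrm{He}_j$. For complex vectors, $\xi\cdot\zeta=\sum_j\xi_j\zeta_j$, and $|\xi|$ is the Hermitian norm. Positive constants $c,C$ may change from line to line and do not depend on $n$.

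## 2 The variational family at a given bandwidth

### 2.1 The GP-IVI family

The density of (1.1) is $q_{\mu,\sigma}(\theta)=\int_0^1\phi_\sigma(\theta-\mu(\eta))\,d\eta$. For a posterior $\pi_n\propto e^{-nV_n}$ on $\mathbb R^d$, define

$$G_n(\sigma)=\inf_{\mu\in C([0,1];\mathbb R^d)}D(q_{\mu,\sigma}\,\|\,\pi_n).$$

This is the gap between the log evidence and the best evidence lower bound available at bandwidth $\sigma$.

### 2.2 Assumptions on the posterior

We fix $d$ and a data sequence, and impose the following for all large $n$.

**Assumption R1.** The function $V_n$ is continuous, and there is a point $\hat\theta_n$ such that, for all $u\in\mathbb R^d$,
$$c\log(1+|u|^2)\le V_n(\hat\theta_n+u)-V_n(\hat\theta_n)\le Ce^{C|u|}.$$

**Assumption R2.** The function $u\mapsto V_n(\hat\theta_n+u)-V_n(\hat\theta_n)$ extends holomorphically to a fixed complex ball about the origin, where it is bounded uniformly in $n$.

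**Assumption R3.** The Hessians $H_n=\nabla^2V_n(\hat\theta_n)$ converge to a positive definite matrix $H$ whose largest eigenvalue is simple. If $\lambda_n$ is the largest eigenvalue of $H_n$ and $e_n$ a corresponding unit eigenvector, then
$$\gamma_n:=\lambda_n^{-3/2}\,\big|\nabla^3V_n(\hat\theta_n)[e_n,e_n,e_n]\big|\to\gamma>0.$$

Assumption R1 controls the tails, R2 is local regularity, and R3 is a non-degeneracy condition. For example, exponential observations with rate $e^\theta$ and a standard normal prior give $V_n(\theta)=\bar Y_ne^\theta-\theta+\theta^2/(2n)$. All three assumptions then hold almost surely, with $H=\gamma=1$. Fractional posteriors are covered by including the power of the likelihood in $V_n$.

We call $(n\lambda_n)^{-1/2}$ the *critical bandwidth* and parametrize $\sigma=\sigma_n$ by

$$v=1-n\lambda_n\sigma^2,\qquad a=(\gamma_n^2/n)^{1/6},\qquad t=v/a^2.\tag{2.1}$$

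### 2.3 A moment property

In the direction $e_n$, the standardized posterior has variance close to $1$ and third cumulant close to $a^3$. The noise uses variance $1-v$. In units of $a$, the transfer function should therefore supply variance $t$, third cumulant $1$, and no higher cumulants.

This leads to the linear functional $L_t$ on polynomials defined by

$$\sum_{j\ge0}L_t(x^j)\frac{s^j}{j!}=\exp\Big(\frac{ts^2}{2}+\frac{s^3}{6}\Big).\tag{2.2}$$

No probability law has all these moments (Marcinkiewicz, 1939), and we need to know how many can be matched. Put
$$\Delta_k(t)=\det\big(L_t(x^{i+j})\big)_{i,j=0}^k,\qquad h_k=\Delta_k/\Delta_{k-1}.$$
The first determinants are $\Delta_0=1$, $\Delta_1=t$, $\Delta_2=2t^3-1$ and $\Delta_3=12t^6-24t^3-9$.

**Proposition 2.1.** *For $k\ge1$, $\Delta_k$ has a largest real zero $t_k$, and $0=t_1<t_2<\cdots$. The form $P\mapsto L_t(P^2)$ on real polynomials of degree at most $k$ is positive definite if and only if $t>t_k$. It is positive semidefinite if and only if $t\ge t_k$.*

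Set $t_0=-\infty$. For $t>t_{k-1}$, let $P_k$ be the monic polynomial of degree $k$ that is $L_t$-orthogonal to all lower degrees. Then $L_t(P_k^2)=h_k(t)$. By the Gauss quadrature theorem, the zeros of $P_k$ are real and carry a probability law, the *$k$-point Gauss rule*, that agrees with $L_t$ in degrees below $2k$. Its moment of order $2k$ is $L_t(x^{2k})-h_k(t)$. By Proposition 2.1, $h_k<0$ on $(t_{k-1},t_k)$.

**Proposition 2.2.** *Let $m_*=\pi^2/96$ and fix $m>0$. There is a constant $C$ such that the following hold for all large $t$.*

*(a) If $m<m_*$ and $k=\lfloor mt^3\rfloor$, then $t>t_k$ and the $k$-point Gauss rule is supported in $[-Ct^2,Ct^2]$.*

*(b) If $m>m_*$, there is a real polynomial $P$ of degree at most $mt^3$ such that $L_t(P^2)\le-e^{-Ct^3}$ and the coefficients of $y\mapsto P(t^2y)^2$ have absolute sum at most one.*

*In particular, $t_k^3\sim96k/\pi^2$.*

## 3 Approximation quality of GP-IVI

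### 3.1 The critical window

**Theorem 3.1.** *Assume R1–R3 and fix $k\ge1$. If $t$ in (2.1) stays in a compact subset of $(t_{k-1},t_k)$, then*
$$G_n(\sigma)=(1+o(1))\,\frac{h_k(t)^2}{2\,(2k)!}\Big(\frac{\gamma^2}{n}\Big)^{2k/3}.$$

The first three cases are as follows.

| Range of $t$ | Asymptotic value of $G_n(\sigma)$ |
|---|---|
| $t<0$ | $\dfrac{t^2}{4}\,(\gamma^2/n)^{2/3}$ |
| $0<t<2^{-1/3}$ | $\dfrac{(2t^3-1)^2}{48t^2}\,(\gamma^2/n)^{4/3}$ |
| $2^{-1/3}<t<(1+\sqrt7/2)^{1/3}$ | $\dfrac{(4t^6-8t^3-3)^2}{160(2t^3-1)^2}\,(\gamma^2/n)^{2}$ |

Neither the transition points nor the constants depend on $d$.

We sketch the proof. For the upper bound, we use a Gauss rule as the mixing law in the critical direction. Its first unmatched moment determines the error. For the lower bound, $P_k^2$ has non-negative mean under every mixing law, whereas reproducing the posterior would require mean $h_k(t)<0$.

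The remaining difficulty is that the posterior is not exactly cubic. We show that all other terms can be absorbed into a nearly Gaussian probability law, using an arbitrarily small part of the variance in the critical direction. Convolution with such a law gives both bounds. Details are in §A.4 and §A.5.

### 3.2 Beyond the critical window

**Theorem 3.2.** *Assume R1–R3. If $v\to0$ and $nv^3\to\infty$, then*
$$\log G_n(\sigma)=-(1+o(1))\,\frac{\pi^2}{48\gamma^2}\,nv^3\log\frac1v.$$

The same argument applies, but the number of matched moments now grows with $n$. By Proposition 2.2, about $2k=2m_*nv^3/\gamma^2$ moments can be matched, and no more. The resulting divergence is $v^{2k(1+o(1))}$. Since $v$ may tend to zero arbitrarily slowly, the theorem also gives information at fixed $v$.

**Corollary 3.1.** *Assume R1–R3, fix $v<1$, and let $\sigma^2=(1-v)/(n\lambda_n)$.*

*(a) If $v<0$ and $s_1,\dots,s_d$ are the eigenvalues of $(1-v)H/\lambda_{\max}(H)$, then*
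$$G_n(\sigma)\to\tfrac12\sum_{j:\,s_j>1}(s_j-1-\log s_j)>0.$$

*(b) If $v>0$, then $G_n(\sigma)\le e^{-cn}$ for large $n$. As $v\downarrow0$, the lower and upper limits in $n$ of $-n^{-1}\log G_n(\sigma)$ are both asymptotic to $\frac{\pi^2}{48\gamma^2}v^3\log(1/v)$.*

**Remark 3.1.** Our lower bounds allow arbitrary mixing laws. Hence, for small fixed $v>0$ and large $n$, the posterior is not a Gaussian mixture of bandwidth $\sigma$, although its Laplace approximation is one.

### 3.3 The cost of a smaller bandwidth

Moving well below the critical bandwidth requires a more complex transfer function. We make this precise for step functions, which arise when the integral over $\eta$ is discretized.

**Proposition 3.1.** *Assume R1–R3, let $d\ge2$, and fix $M>0$. For a suitable fixed $t$, a step function $\mu$ with $O((\log n)^{d-1})$ values achieves $D(q_{\mu,\sigma}\|\pi_n)=O(n^{-M})$. If instead $v\ge v_0>0$, every step function achieving this accuracy takes at least $c(\log n)^d$ values.*

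## 4 Conclusion

Under R1–R3, an error of constant order is unavoidable for GP-IVI when the bandwidth exceeds the critical value by a fixed proportion. Near that value, a relative change of order $n^{-1/3}$ in the bandwidth can change the optimal error by any fixed power of $n$. We have not treated the transition points themselves, a repeated largest eigenvalue, or zero skewness. The exact exponential rate at a fixed $v>0$ is also left open.

## Appendix A. Proofs of the main results

### A.1 Conventions

*Mixing laws.* Any mixing law with all exponential moments may be used to bound $G_n$ from above. To see this, condition it on a large ball and write the result as the law of a bounded measurable $\mu(\eta)$. Then approximate $\mu$ almost everywhere by uniformly bounded continuous functions. In each limit, the mixture densities converge pointwise under an envelope that decays faster than every exponential. By R1 the divergences converge. In particular, $G_n$ is non-decreasing in $\sigma$.

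*Coordinates.* We use $z=(nH_n)^{1/2}(\theta-\hat\theta_n)$ in an eigenbasis whose first vector is $\mathbf e=\pm e_n$. The noise then has covariance $I-\Lambda$, where $\Lambda=\operatorname{diag}(v,v_2,\dots,v_d)$. When $v\to0$, R3 keeps $v_2,\dots,v_d$ in a compact subset of $(0,1)$.

Write the posterior density of $z$ as $p=\phi e^U$. By R1, R2 and Laplace's method, $U(0)=o(1)$ and $\|p-\phi\|_1=O(n^{-1/2})$. For complex $|z|\le c\sqrt n$,

$$U(z)=U(0)+n^{-1/2}T_n(z)+O(|z|^4/n),\qquad \nabla U(z)=O(|z|^2/\sqrt n),\tag{A.1}$$

where $T_n$ is a cubic form with bounded coefficients. We choose the sign of $\mathbf e$ so that $n^{-1/2}T_n(z_1\mathbf e)=a^3z_1^3/6$. Assumption R1 gives $p(z)\le C(1+c|z|^2/n)^{-cn}$. Together with (A.1), R1 therefore yields

$$|U(z)|\le Ce^{C|z|}\ \text{ on }\mathbb R^d,\qquad \int_{|z|>r}p\le Ce^{-cr^2}\ \text{ for }0\le r\le\sqrt n.\tag{A.2}$$

*Scales.* In the setting of either theorem, put
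$$\tau=\max(1,t),\quad N=\tau^3,\quad w=\tau a^2,\quad R=\log(1/w),\quad \rho=R\sqrt N,$$
and let $\Omega=\{z\in\mathbb R^d:|z|\le\rho\}$. Then $w\to0$ and $n\asymp N/w^3$. In Theorem 3.1, $N$ is bounded. In Theorem 3.2, $w=v$ and $N=nv^3/\gamma_n^2$.

A quantity is *negligible* if it is $O(e^{-c\rho^2})$. A negligible quantity remains so after multiplication by $e^{CN}$, $R^{CN}$ or $w^{-CN}$.

*Two standard facts.* Define
$$\mathcal Bf(\xi)=e^{-\xi\cdot\xi/2}\int e^{\xi\cdot z}f(z)\,dz,\qquad\xi\in\mathbb C^d.$$
For a polynomial $F$ we have $\mathcal B(F\phi)(\xi)=\mathbb EF(\xi+Z)$, and $\mathcal B(\mathrm{He}_j(z_1)\phi)=\xi_1^j$. The isometry of Bargmann (1961) states that, whenever the left side is finite,

$$\int \frac{f^2}{\phi}=\|\mathcal Bf\|_*^2:=\pi^{-d}\int_{\mathbb C^d}|\mathcal Bf(\xi)|^2e^{-|\xi|^2}\,d\xi.\tag{A.3}$$

We also use the entropy inequality: for bounded $f$,

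$$\int fq\le D(q\|p)+\log\int e^fp.\tag{A.4}$$

### A.2 Proof of Proposition 2.1

For $u>0$ let $P_u(x)=\mathbb EP(x+\sqrt uZ)$. By (2.2) and Parseval's identity for Hermite polynomials,
$$L_{t+u}(P^2)=L_t\big(\mathbb EP(x+\sqrt uZ)^2\big)=\sum_{j=0}^{\deg P}\frac{u^j}{j!}L_t\big((P_u^{(j)})^2\big).$$
The last term is positive when $P\ne0$. Thus semidefiniteness at $t$ implies definiteness at every larger value.

The form is definite for large $t$, because $L_t(f(x/\sqrt t))\to\mathbb Ef(Z)$. It is not semidefinite for $t<0$, because $L_t(x^2)=t$. Hence it is semidefinite exactly on a half-line $[t_k,\infty)$, definite in the interior, and singular at $t_k$. This identifies $t_k$ as the largest zero of $\Delta_k$, and $t_1=0$.

Suppose inductively that $t_k>t_{k-1}$. Let $P\neq0$ lie in the kernel of the form at $t=t_k$, so that $\deg P=k$. Differentiating (2.2) in $s$ gives $L_t(xf)=tL_t(f')+\frac12L_t(f'')$. With $f=P^2$, this yields
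$$L_t(P\cdot xP)=L_t(P'^2)>0.$$
Since $L_t(P^2)=0$, the Cauchy–Schwarz inequality fails in degree $k+1$. Therefore $t_{k+1}>t_k$. ∎

### A.3 Proof of Proposition 2.2

*An integral representation.* Put $N=t^3$. The Airy function satisfies $\int e^{sy}\operatorname{Ai}(y)\,dy=e^{s^3/3}$ for $\operatorname{Re}s>0$ (DLMF, §9.10). Comparing generating functions gives

$$L_t(f)=t^2e^{-N/6}\int f\big(t^2(u-\tfrac12)\big)\,e^{-NQ(u)}\,b(t^2u)\,du,\tag{A.5}$$

where
$$Q(u)=\tfrac{2\sqrt2}{3}\max(u,0)^{3/2}-u,\qquad b(y)=2^{1/3}\operatorname{Ai}(2^{1/3}y)\,e^{\frac{2\sqrt2}{3}\max(y,0)^{3/2}}.$$
By the standard properties of $\operatorname{Ai}$ (DLMF, §§9.7, 9.9), $b$ is bounded, $b(y)\ge c(1+y)^{-1/4}$ for $y\ge0$, and $b\le-c$ on some interval of negative numbers. We regard polynomials as functions of $u$ for the rest of this proof.

*The equilibrium measure.* We use the following facts for a convex field $Q$ that grows at least linearly and has a Hölder continuous derivative (Saff and Totik, 1997, Chapters I and IV; Levin and Lubinsky, 2001, Chapter 2). For each $m>0$ there are a measure $\chi$ of mass $m$, supported on an interval $S=[u_-,u_+]$, and a constant $\ell$ such that
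$$\Phi(u):=\ell+Q(u)-2\int\log|u-s|\,d\chi(s)$$
vanishes on $S$ and is non-negative on $\mathbb R$. Write $s=u_-+r(1+\cos\vartheta)$ with $2r=u_+-u_-$, and let $\langle\cdot\rangle$ denote the average over $\vartheta\in[0,\pi]$. The endpoints satisfy

$$\langle Q'(s)\rangle=0,\qquad m=\tfrac r2\langle Q'(s)\cos\vartheta\rangle,\tag{A.6}$$

and the density of $\chi$ is
$$\frac{\sqrt{(u-u_-)(u_+-u)}}{2\pi}\Big\langle\frac{Q'(s)-Q'(u)}{s-u}\Big\rangle.$$

Our $Q'$ is Hölder of order $1/2$. The last average therefore grows at most logarithmically at the endpoints, and the density is bounded. Also, $\Phi$ is strictly convex on each component of $S^c$, so $\Phi(u)\ge c(1+|u|)$ outside any fixed neighborhood of $S$.

We next locate $u_-$. The first equation in (A.6) determines $u_-$ as a strictly decreasing function of $r$. When $r$ increases, the change in $Q'(s)$ has mean zero and changes sign once, from negative to positive, as $\cos\vartheta$ increases. Hence $\langle Q'(s)\cos\vartheta\rangle$ does not decrease, and $m$ strictly increases with $r$.

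If $u_-=0$, then $Q'(s)=2\sqrt r\cos(\vartheta/2)-1$. Equation (A.6) gives $r=\pi^2/16$ and $m=r/6=m_*$. Consequently $u_->0$ for $m<m_*$, and $u_-<0<u_+$ for $m>m_*$.

*Part (a).* Let $P\ne0$ have degree at most $mN$, normalized so that $\max_SP^2e^{-NQ}=1$. Apply the maximum principle to $\log|P|-N\int\log|\cdot-s|\,d\chi(s)$ outside $S$. It gives $P^2e^{-NQ}\le e^{-N\Phi}$ on $\mathbb R$. With $S'=[0,u_++1]$, it follows that
$$\int_{\mathbb R\setminus S'}(1+|u|)P^2e^{-NQ}|b(t^2u)|\,du\le e^{-cN}.$$

On a subinterval of $S$ of length $1/N$ containing the maximum point, $e^{-NQ}$ varies by a bounded factor. Markov's polynomial inequality then gives $P^2e^{-NQ}\ge c$ on an interval of length $cN^{-3}$. Hence
$$\int_{S'}P^2e^{-NQ}b(t^2u)\,du\ge N^{-C}.$$
The two estimates prove that the form is positive definite.

If $u_0$ is a node of the Gauss rule, apply them to $P=P_k/(u-u_0)$. By orthogonality, $(u-u_0)P^2$ has integral zero against the weight in (A.5). Thus $u_0$ lies within $o(1)$ of $S'$, which proves (a).

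*Part (b).* Write $m=m'+2\kappa$ with $m'>m_*$ and $\kappa>0$, and use the equilibrium measure of mass $m'$. Define
$$P_0(u)=\prod_{1\le j\le m'N}(u-s_j),\qquad N\chi((-\infty,s_j])=j.$$
The distribution functions of $N\chi$ and $\sum_j\delta_{s_j}$ differ by at most one. Integrating by parts against $s\mapsto\log\max(|u-s|,N^{-2})$ gives a discrepancy of at most $C\log(N+|u|)$. Since $\chi$ has a bounded density, the truncation of the logarithm changes its integral against $N\chi$ by $O(1/N)$. Therefore
$$P_0^2e^{-NQ-N\ell}\le(N+|u|)^Ce^{-N\Phi}\quad\text{on }\mathbb R.$$
The left side is at least $N^{-C}$ at points of $S$ whose distance from every $s_j$ is at least $N^{-2}$. The excluded points have total length $O(1/N)$.

Choose $I=[u_0-\varepsilon,u_0+\varepsilon]$ with $|u_0|\asymp\varepsilon\asymp t^{-2}$ and $b(t^2u)\le-c$ on $I$. Since $0$ is interior to $S$, we have $I\subset S$ for large $t$. Fix $K\ge2$ such that $\Phi(u)\ge4\kappa\log|u|+|u|/2$ for $|u|\ge K$. With $\mathsf T_j$ the Chebyshev polynomial, put
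$$P_1(u)=\mathsf T_{\lfloor\kappa N\rfloor}\Big(1+\frac{\varepsilon^2-(u-u_0)^2}{2K^2}\Big).$$
Then $|P_1|\le1$ on $[-K,K]\setminus I$, and $P_1^2\le|u|^{4\kappa N}$ for $|u|>K$. On the middle half of $I$ we have $P_1^2\ge e^{ct}$, because $N\varepsilon\asymp t$. Since $1/N=o(\varepsilon)$,
$$\int(P_0P_1)^2e^{-NQ}b(t^2u)\,du\le e^{N\ell}\big(N^C-N^{-C}e^{ct}\big)\le-e^{N\ell}.$$

The product $P_0P_1$ has degree at most $mN$ and modulus at most $e^{CN}$ on the complex circle $|u-\frac12|=1$. Its coefficients in powers of $u-\frac12$ are therefore at most $e^{CN}$ in modulus. Rescaling it proves (b). ∎

### A.4 Upper bounds in Theorems 3.1 and 3.2

Fix $\delta\in(0,1)$ and put $t^\pm=t\pm\delta\tau$. Constants may depend on $\delta$. For Theorem 3.1, pass to a subsequence along which $t$ converges, and take $\delta$ so small that the limits of $t^\pm$ lie in $(t_{k-1},t_k)$. For Theorem 3.2, fix $m<m_*$ and let $k=\lfloor m(t^-)^3\rfloor$.

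*The cubic part.* Let $X$ follow the $k$-point Gauss rule of $L_{t^-}$. In both cases $|X|\le C\tau^2$. Define
$$A(s)=e^{-t^-s^2/2}\,\mathbb Ee^{sX},\qquad\Psi(s)=A(s)-e^{s^3/6}.$$
The function $\Psi$ vanishes to order at least $2k$ at zero, and $|\Psi|\le e^{CN}$ on $|s|\le\tau$. We have $a\rho/\tau=R\sqrt w$ and $a\tau^2=\sqrt{Nw}$. The Schwarz lemma and the bound on $X$ give

$$|\Psi(a\xi_1)|\le e^{CN}(R^2w)^k\ \text{ for }|\xi|\le\rho,\qquad |A(a\xi_1)|\le e^{CN+Cw|\xi|^2}\ \text{ on }\mathbb C^d.\tag{A.7}$$

*The remaining part.* Take $\tilde p$ and $\mathcal E$ from Lemma B.3, and let
$$\Gamma=\operatorname{diag}(\sqrt{\delta w},\sqrt{v_2},\dots,\sqrt{v_d}).$$
By Lemma B.3(c), Lemma B.2 applies with $r=\rho$ and $W=\mathcal E\circ\Gamma^{-1}$. Let $Y$ have the resulting density $\omega$, independently of $X$. Use the law of $aX\mathbf e+\Gamma Y$ as the mixing law, and call the mixture density $q$. Since $v-\delta w=t^-a^2$,
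$$\mathcal Bq(\xi)=A(a\xi_1)\,\mathcal B\omega(\Gamma\xi).$$

On $|\xi|\le c\rho$, this equals $A(a\xi_1)e^{\mathcal E(\xi)}$ up to a negligible error. Outside that ball, both $\mathcal Bq$ and $\mathcal B\tilde p$ have negligible $\|\cdot\|_*$ norm. This follows from (A.7), the global bounds in Lemmas B.2 and B.3, and $\|\Gamma\|\le1-c$. Thus

$$\big\|\mathcal B(q-\tilde p)-1_{\{|\xi|\le c\rho\}}\,e^{\mathcal E(\xi)}\Psi(a\xi_1)\big\|_*\quad\text{is negligible}.\tag{A.8}$$

*The divergence.* Write $D(q\|p)=\int p\,\psi(q/p)$, where $\psi(x)=x\log x-x+1\le(x-1)^2$. The mixing variable has norm at most $\rho/2$, so $q(z)\le Ce^{-c|z|^2}$ outside $\Omega$. By (A.2), the integral over $\Omega^c$ is negligible. On $\Omega$ we have $p=\phi e^{o(N)}$. Combining (A.3), (A.7), (A.8) and Lemma B.3 gives
$$D(q\|p)\le e^{CN}(R^2w)^{2k}.$$
Take logarithms, and then let $m\uparrow m_*$ and $\delta\downarrow0$. This proves the upper bound in Theorem 3.2.

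For Theorem 3.1, let $h=\lim h_k(t^-)$. We have
$$\Psi(s)=-h_k(t^-)\frac{s^{2k}}{(2k)!}+O(|s|^{2k+1}),$$
and $\mathcal E=o(1)$ on the ball in (A.8). By (A.3),
$$a^{-2k}\,\frac{q-\tilde p}{\phi}\longrightarrow-\frac{h\,\mathrm{He}_{2k}(z_1)}{(2k)!}\quad\text{in }L_2(\phi).$$
Now $p/\phi\to1$ uniformly on $\Omega$, and $\psi(x)\sim(x-1)^2/2$ as $x\to1$. The bound $\psi(x)\le(x-1)^2$ supplies uniform integrability. Hence
$$a^{-4k}D(q\|p)\to\frac{h^2}{2(2k)!}.$$
Letting $\delta\downarrow0$ completes the upper bound. ∎

### A.5 Lower bounds in Theorems 3.1 and 3.2

For Theorem 3.1, let $P$ be the monic orthogonal polynomial of degree $k$ for $L_{t^+}$. For Theorem 3.2, fix $m>m_*$, put $k=\lfloor m(t^+)^3\rfloor$, and take $P$ from Proposition 2.2(b) at $t^+$. In both cases
$$\beta:=-L_{t^+}(P^2)\ge e^{-CN},$$
and the coefficients of $P(\tau^2y)^2$ have bounded absolute sum.

*A test polynomial.* Apply Lemma B.2 in dimension one, with $r=\rho$ and $W(\zeta)=-\mathcal E(\zeta\mathbf e/\sqrt{\delta w})$. Let $Y$ have the resulting density $\omega$. Define the real polynomial
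$$g(x)=\mathbb E\,P\Big(\frac{x+\sqrt{\delta w}\,Y+i\sqrt{1-v}\,Z}{a}\Big)^2.$$
Real and imaginary Gaussian shifts of equal variance cancel on polynomials. Together with the coefficient bound and $k\le CN$, this gives, for all real $x$,

$$\mathbb Eg(x+\sqrt{1-v}\,Z')\ge0,\qquad |g(x)|\le\Big(\frac{C(|x|+\rho)^2}{Nw}\Big)^k.\tag{A.9}$$

Put $\bar g(z)=g(z_1)1_\Omega(z)$ and $K=\|\bar g\|_\infty\le(CR^2/w)^k$.

*Its posterior mean.* We have $\int g(z_1)\tilde p(z)\,dz=P(\partial_s)^2J(s)|_{s=0}$, where
$$J(s)=e^{t^+s^2/2}\,\mathcal B\tilde p(s\mathbf e/a)\,\mathcal B\omega(\sqrt{\delta w}\,s/a).$$
On $|s|\le\tau$, the factors $e^{\mathcal E}$ and $e^{-\mathcal E}$ cancel. So $J(s)$ differs negligibly from $e^{t^+s^2/2+s^3/6}$ there.

Apply Cauchy's estimate to this difference. The coefficient of $x^j$ in $P^2$ is $O(\tau^{-2j})$, and $j!\,\tau^{-3j}\le e^{CN}$ for $j\le2k$. Hence $\int g\tilde p=-\beta$ up to a negligible error. By Lemma B.3(a), (b) and (A.9), the same holds for $\int\bar gp$.

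*Its mean under a mixture.* Let $q=\nu*N(0,I-\Lambda)$ for an arbitrary probability law $\nu$, and write $D=D(q\|p)$. By (A.9), a component centered at $|x|\le\rho/2$ gives $\bar g$ a mean that is non-negative up to a negligible error. By symmetry of the noise, and by (A.4) applied to an indicator,
$$\nu(|x|>\rho/2)\le2\int_{|z|>\rho/2}q\le2D+O(e^{-c\rho^2}).$$
It follows that

$$\int\bar g\,(q-p)\ge\beta-2KD-O(e^{-c\rho^2}).\tag{A.10}$$

By Pinsker's inequality the left side is at most $K\sqrt{2D}$. Therefore
$$D\ge c\min(1,\beta^2/K^2)\ge e^{-CN}(w/R^2)^{2k}.$$
Take logarithms, and then let $m\downarrow m_*$ and $\delta\downarrow0$. This completes Theorem 3.2.

For Theorem 3.1, $a^{2k}g\to\mathrm{He}_{2k}$ coefficientwise, since $\sqrt w\,|Y|\le\sqrt w\rho\to0$. Thus $\int\bar g^2p=(1+o(1))a^{-4k}(2k)!$. For $u>0$, (A.4) and $e^x\le1+x+\frac12x^2e^{|x|}$ give
$$D\ge u\int\bar g\,(q-p)-\frac{u^2}{2}e^{2uK}\int\bar g^2p.$$
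Choose $u=\beta a^{4k}/(2k)!$, so that $uK\to0$. Inserting (A.10) yields, uniformly in $\nu$,
$$D\ge(1-o(1))\,\frac{h_k(t^+)^2}{2(2k)!}\,a^{4k}.$$
Letting $\delta\downarrow0$ completes Theorem 3.1. ∎

### A.6 Proof of Corollary 3.1

For (a), use a Gaussian mixing law that raises to one each coordinate variance that is below one. Dominated convergence, using (A.2), gives the upper bound.

Conversely, mixtures with bounded divergence form a tight sequence by (A.4). Any weak limit has the form $q=\nu*N(0,\operatorname{diag}(s_j))$, so its coordinate variances satisfy $s_j'\ge s_j$. Divergence is jointly lower semicontinuous, and the Gaussian maximum entropy bound gives
$$D(q\|\phi)\ge\tfrac12\sum_j(s_j'-1-\log s_j').$$
Minimizing over $s_j'\ge s_j$ proves (a).

Suppose the asymptotic statement in (b) failed. We could then choose a sequence of values $v\downarrow0$, with sample sizes so large that $nv^3\to\infty$, along which Theorem 3.2 fails. This is a contradiction. Exponential decay follows for small $v>0$, and then for all $v\in(0,1)$ by monotonicity of $G_n$. ∎

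### A.7 Proof of Proposition 3.1

Fix $k\ge3M+3$ and $t\in(t_{k-1},t_k)$, and take $q$ from §A.4. Pinsker's inequality gives $\|q-p\|_1=O(n^{-M-1})$. Here $\omega\le2\phi$ by Lemma B.2. Conditioning on $|Y|\le C\sqrt{\log n}$ therefore changes $q$ by $O(n^{-M-1})$ in $L_1$, for large $C$. The mixing law is now supported in the box
$$|x_1|\le n^{-1/7},\qquad |x_j|\le C\sqrt{\log n}\quad(j\ge2).$$

By Carathéodory's theorem, a law on this box with $O((\log n)^{d-1})$ atoms matches all moments $x^\alpha$ with $\alpha_1<C'$ and $\alpha_j<C'\log n$ for $j\ge2$. The noise density is a product of univariate normal densities. For each factor, the Taylor remainder of order $j$ in a shift $x$ has $L_1$ norm at most $(C|x|)^j/\sqrt{j!}$. For large $C'$, the resulting finite mixture $q'$ thus satisfies $\|q'-p\|_1=O(n^{-M-1})$.

On $\Omega$ we have $q'/p\le e^{\rho^2}$, so $p\,\psi(q'/p)\le(1+\rho^2)|q'-p|$. The contribution of $\Omega^c$ is negligible as before. Since $\rho\asymp\log n$, the first claim follows.

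For the second claim we use the trigonometric moment method of Ma et al. (2024). The assumed accuracy gives $\|q-\phi\|_1\le n^{-c_0}$ for some $c_0>0$. The characteristic function of the mixing law therefore satisfies
$$|\hat\nu(\xi)-e^{-\xi^\top\Lambda\xi/2}|\le n^{-c_0/2}\quad\text{for }|\xi|^2\le c_0\log n,$$
where $v_0I\preceq\Lambda\preceq I$.

Let $\xi^{(i)}$ be the points of $\varepsilon\mathbb Z^d$ in the ball of radius $\frac12\sqrt{c_0\log n}$, with $\varepsilon=C/\sqrt{\log n}$. Their number is of order $(\log n)^d$. For large $C$, the $N(0,\Lambda)$ density is at least $n^{-c_0/4}$ on $[-\pi/\varepsilon,\pi/\varepsilon]^d$. By Parseval's identity on this cube, the matrix of its characteristic function at the differences $\xi^{(i)}-\xi^{(j)}$ has least eigenvalue at least $n^{-c_0/4}$.

The matrix $(\hat\nu(\xi^{(i)}-\xi^{(j)}))$ differs from it by $o(n^{-c_0/4})$ in norm, so it has full rank. Its rank is at most the number of atoms of $\nu$. ∎

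## Appendix B. Auxiliary results

The first lemma is a saddle point estimate that applies to both $\mathcal B$ and its inverse.

**Lemma B.1.** *Let $r\to\infty$. Suppose that $W$ is holomorphic on the closed ball $|\zeta|\le r$ in $\mathbb C^d$, is real at real points, and satisfies $\sup|W|=o(r^2)$. Let $F$ be the Taylor polynomial of $e^W$ at zero of degree $\lfloor r^2/100\rfloor$. Then*

$$|F-e^W|\le e^{-cr^2}\ \text{ for }|\zeta|\le r/2,\qquad|F(\zeta)|\le e^{o(r^2)+|\zeta|^2/100}\ \text{ on }\mathbb C^d.\tag{B.1}$$

*For $\kappa\in\{1,i\}$ and $|\zeta|\le r/4$, we have $\mathbb EF(\zeta+\kappa Z)=e^{W_\kappa(\zeta)}$. Here $W_\kappa$ is holomorphic, is real at real points, and satisfies, uniformly,*
$$W_\kappa(\zeta)=W(\zeta)+O(|\nabla W(\zeta)|^2)+o(1).$$

*Proof.* By Cauchy's estimate, the homogeneous part of $e^W$ of degree $j$ is bounded by $e^{o(r^2)}(|\zeta|/r)^j$. Summation gives (B.1).

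On the ball of radius $r/2$ we have $\nabla W=o(r)$ and $\nabla^2W=o(1)$. By the contraction principle, the equation
$$\zeta^*=\zeta+\kappa^2\nabla W(\zeta^*)$$
has a unique solution there. The solution is holomorphic in $\zeta$ and real for real $\zeta$. With $y=\nabla W(\zeta^*)$, we have $|y|\le2|\nabla W(\zeta)|$.

The Gaussian shift formula extends to complex shifts by analytic continuation. It gives
$$\mathbb EF(\zeta+\kappa Z)=e^{-\kappa^2y\cdot y/2}\,\mathbb E\big[F(\zeta^*+\kappa Z)e^{-\kappa y\cdot Z}\big].$$
By (B.1), we may discard the event $|Z|>r/5$ and replace $F$ by $e^W$, with total error $O(e^{-cr^2})$. On the remaining event,
$$W(\zeta^*+\kappa Z)-\kappa y\cdot Z=W(\zeta^*)+o(1)|Z|^2.$$
Since $W(\zeta^*)=o(r^2)$, we obtain
$$\mathbb EF(\zeta+\kappa Z)=(1+o(1))\exp\{W(\zeta^*)-\kappa^2y\cdot y/2\}.$$

The factor $1+o(1)$ is holomorphic. It is real at real points because $F$ has real coefficients and $Z$ is symmetric. Take its principal logarithm, and note that $W(\zeta^*)=W(\zeta)+O(|\nabla W(\zeta)|^2)$. ∎

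The next lemma realizes a small analytic perturbation of the Gaussian cumulant function by a probability law.

**Lemma B.2.** *In the setting of Lemma B.1, suppose also that $W(0)=O(e^{-cr^2})$. There is a probability density $\omega$, supported in $|y|\le r/4$, such that*
$$\mathcal B\omega(\zeta)=e^{W(\zeta)}+O(e^{-cr^2})\ \text{ for }|\zeta|\le r/100,\qquad|\mathcal B\omega(\zeta)|\le e^{o(r^2)+|\zeta|^2/2}\ \text{ on }\mathbb C^d.$$
*If $\sup|W|=o(1)$, then $\omega\le2\phi$ eventually.*

*Proof.* Let $\omega_0(y)=\phi(y)\,\mathbb EF(y+iZ)$. Then
$$\mathcal B\omega_0(\zeta)=\mathbb EF(\zeta+Z'+iZ)=F(\zeta).$$
On $|y|\le r/4$, we have $\omega_0=\phi e^{W_i}>0$ with $W_i=o(r^2)$. Outside this ball, (B.1) gives $|\omega_0(y)|\le e^{o(r^2)-|y|^2/3}$.

Removing the outer part therefore changes $\mathcal B\omega_0$ by $O(e^{-cr^2})$ on $|\zeta|\le r/100$. The remaining mass is $1+O(e^{-cr^2})$, and we normalize it to obtain $\omega$. The global bound follows from $\omega\le e^{o(r^2)}\phi$. If $\sup|W|=o(1)$, then $W_i=o(1)$, which gives the last claim. ∎

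**Lemma B.3.** *In the setting of Theorem 3.1 or 3.2, there is a real polynomial $F$ such that $\tilde p=F\phi$ has the following properties.*

*(a) Uniformly on $\Omega$, $(p-\tilde p)/\phi$ is negligible and $p=\phi e^{o(N)}$.*

*(b) We have $|\tilde p(z)|\le Ce^{-|z|^2/3}$ on $\mathbb R^d$ and $|\mathcal B\tilde p(\xi)|\le Ce^{|\xi|^2/25}$ on $\mathbb C^d$.*

*(c) Fix $M>0$. On the complex region $|\xi_1|\le M\rho/\sqrt w$, $|(\xi_2,\dots,\xi_d)|\le M\rho$,*
$$\mathcal B\tilde p(\xi)=\exp\{a^3\xi_1^3/6+\mathcal E(\xi)\}.$$
*Here $\mathcal E$ is holomorphic, real at real points, and uniformly $o(N)$, and $\mathcal E(0)$ is negligible.*

*Proof.* Put $r=\rho/w$. Since $r/\sqrt n\asymp R\sqrt w\to0$, (A.1) allows us to apply Lemma B.1 to $W=U$. Part (a) follows from (B.1) and $\rho^3/\sqrt n=o(N)$.

Using (A.1) for $|\zeta|\le r/2$ and (B.1) elsewhere, we find $|F(\zeta)|\le Ce^{|\zeta|^2/50}$ on $\mathbb C^d$. This gives (b).

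The region in (c) lies within $|\xi|\le r/4$. There, Lemma B.1 with $\kappa=1$ gives
$$\log\mathcal B\tilde p(\xi)=n^{-1/2}T_n(\xi)+O(|\xi|^4/n)+o(1).$$
Every monomial of $T_n$ other than $\xi_1^3$ contains at most two factors $\xi_1$. Therefore
$$|\mathcal E|\le C\Big(\frac{\rho^3}{w\sqrt n}+\frac{\rho^4}{w^2n}\Big)+o(1)\le CN\big(R^3\sqrt w+R^4w\big)+o(1)=o(N).$$
Finally, $e^{\mathcal E(0)}=\int\tilde p$ differs negligibly from one, by (a), (b) and (A.2). ∎

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 187–214.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 9.

Durante, D., Pozza, F. and Szabó, B. (2024). Skewed Bernstein–von Mises theorem and skew-modal approximations. *Ann. Statist.* 52.

Huix, T., Korba, A., Durmus, A. and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.

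Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52. arXiv:2301.02168.

Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights*. Springer.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–618.

Plummer, S. (2025). From tail universality to Bernstein–von Mises: a unified statistical theory of semi-implicit variational inference. arXiv:2512.06107.

Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2020). Statistical guarantees for transformation based models with applications to implicit variational inference. arXiv preprint.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

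Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *Proc. 48th Allerton Conference*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Yin, M. and Zhou, M. (2018). Semi-implicit variational inference. *Proc. 35th International Conference on Machine Learning*.
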